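# The Price of Avoiding Matrix Decompositions in Sketched Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketched solver for regularized Least Squares (LS) either decomposes a sketched matrix or treats the sketched sub-problems by matrix-vector products. For statistical dimension $k$ and condition number $\kappa$, the second route costs about $k^2\sqrt\kappa$ multiplications. We show that no choice of sketches reduces this cost. The solver may form any number of linear sketches for free, and may process the results of its products arbitrarily. Unless it extracts $k^2/\mathrm{poly}(\kappa)$ numbers from the sketches, or branches very often over which entries to read, it needs $\Omega(k^2\sqrt\kappa)$ multiplications to reach high accuracy. In high dimension the bound becomes $\Omega(k^2\sqrt\kappa\log(1/\eta))$ for accuracy $\eta$, which is tight up to a constant. These bounds need no complexity assumption, and they exceed the size of the input. They follow from a stronger result: sketches with at most $k^2/8$ entries, even when chosen adaptively, give no asymptotic gain over unpreconditioned iterations.

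## 1 Introduction

Consider measurements $b=Ax_0+\omega$ of an unknown vector $x_0$, where $A\in\mathbb R^{n\times d}$ and $\omega$ is noise. The regularized LS solution is

$$x^*=\operatorname*{argmin}_x\ \tfrac12\|Ax-b\|^2+\tfrac\lambda2\|x\|^2=H^{-1}A^Tb,\qquad H=A^TA+\lambda I. \tag{1}$$

A vector $\hat x$ is called *$\eta$-optimal* if $\|\hat x-x^*\|\le\eta\|x^*\|$, either in the Euclidean norm or in the norm defined by $H$. Our lower bounds hold for both choices. The cost of solving (1) depends on the condition number $\kappa$ of $H$ and on a bound $k$ for the statistical dimension $\mathrm{sd}_\lambda(A)=\operatorname{tr}(AH^{-1}A^T)$.

Krylov and momentum methods need $O(\sqrt\kappa\log(1/\eta))$ products with $A$ and $A^T$. Blendenpik and LSRN remove the factor $\sqrt\kappa$ by decomposing a sketch $SA$ [2, 3]. Building on the Iterative Hessian Sketch [4] and its primal-dual form [5], Ozaslan, Pilanci and Arikan [1] proposed the M-IHS solvers, which use sketch sizes proportional to $k$ and replace the decomposition by inner iterations. In their two-stage variant, these iterations run on an $O(k)\times O(k)$ matrix. The condition number then returns through a term of order $k^2\sqrt\kappa$.

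Later work uses several levels of sketching [6, 7]. This raises the question of whether more levels, sparser sketches, fresh sketches or better recurrences can remove that term without a decomposition.

Existing lower bounds do not answer this question. The optimality of Krylov methods is classical for deterministic algorithms [8] and is now known for randomized ones [9, 10, 11]. These results count products with $A$ itself, and sketching can beat the running times that they suggest [10, Section 1.4]. The bounds in [12, 13] restrict the form of the iterations. The fast-matrix-multiplication lower bound in [6] assumes that dense linear systems are hard. For general linear measurements, the closest work is that of Kacham and Woodruff [14]. They prove a nearly logarithmic lower bound on the number of rounds for low-rank recovery, when the measurements within each round are non-adaptive.

There is also a basic obstacle. A $k\times k$ problem has only $k^2$ entries, so counting the information that a solver needs cannot give $k^2\sqrt\kappa$. One has to show that the data must be read many times, however it has been linearly encoded.

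## 2 Contributions

Theorem 1 concerns solvers that choose a new linear sketch of dimension at most $k^2/8$ in every round and query it adaptively. It shows that they need as many rounds as an unpreconditioned method, unless they extract a large number of values. This remains true when the decomposition of a sketch with $k/2$ rows is provided for free. Corollary 1 converts the theorem into a tight bound on the number of multiplications, with no restriction on the number or size of the sketches. Corollary 2 extends the bound to all dimension regimes. Theorem 2, an upper bound obtained by known techniques, shows that two-stage sketching matches it up to logarithmic factors. We are not aware of an earlier lower bound for (1) that exceeds the input size and allows arbitrary linear sketches.

The proof follows the growth of information about a planted vector, as in [15]. Its recursion resembles the state evolution that limits first order methods in [16]. The use of Fisher information follows the van Trees method [17], and the treatment of messages with few bits follows an idea from [18]. The new ingredients are a pointwise curvature bound for the posterior after arbitrary adaptive linear queries (Lemma 2) and a Hardy inequality for subspaces of matrices (Lemma 4). Together they handle sketches that overlap in any manner.

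## 3 The lower bounds for the regularized LS problems

A *query* is a matrix $\Phi$, and its answer is $\operatorname{tr}(\Phi^TA)$. A *sketch of dimension $s$* is an $s$-dimensional subspace of queries. For example, the entries of an $m_1\times m_2$ matrix $SAW^T$ span a sketch of dimension at most $m_1m_2$. Multiplying this matrix by a vector amounts to $m_1$ queries in that sketch.

A *sketched solver* with budgets $(s,N,Q,B)$, where $B\ge1$, knows $b$ and $\lambda$ and works in $N$ rounds.

1. At the start of a round, it uses everything seen so far to name a list of at most $2^B$ sketches, each of dimension at most $s$.
2. It then makes adaptive queries. All queries of the round must lie in one member of the list, which need not be selected in advance.
3. It makes at most $Q$ queries over all rounds, and then outputs $\hat x$.

The solver may be randomized, and the budgets hold on every input. All other computation is free, exact and arbitrary, subject to measurability. In particular, products with the full matrix $A$ are available at the start of each round, since their queries can be included in the sketch.

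The budget $Q$ expresses the avoidance of decompositions. A product with a $k\times k$ matrix extracts $k$ numbers from it, whereas a decomposition extracts all $k^2$.

**Theorem 1.** *Let $\lambda>0$, $\kappa\ge4\cdot10^4$ and $\ell=\lceil9k/\sqrt\kappa\rceil$. Consider a sketched solver with $s\le k^2/8$ that also receives $S_0A$, where $S_0$ is independent of the data and has at most $k/2$ rows. Suppose that it returns an $\eta$-optimal solution with probability at least $2/3$, for every $b$ and every $A\in\mathbb R^{(k+\ell)\times k}$ for which $H$ has condition number at most $\kappa$. Then*

$$N\ge\frac{\sqrt\kappa}{200}\log\frac1\rho,\qquad \rho=100\,\kappa^{3/2}\Big(\eta^2+\frac Q{k^2}+\frac{B^2}k\Big). \tag{2}$$

These matrices satisfy $\mathrm{sd}_\lambda(A)\le k$. The theorem rests on the following estimate, which is proved in Sections 3.1–3.3.

**Lemma 1.** *Let $n=(1+\gamma)d$ with $0<\gamma\le1/10$. Let $A\in\mathbb R^{n\times d}$ and $x\in\mathbb R^d$ have independent standard Gaussian entries, and let $b=Ax+\omega$ with independent $\omega\sim\mathcal N(0,\sigma^2I)$. If*

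$$s\le\frac{nd}2,\qquad \sigma^2\ge\frac{Q+13B^2n}{\gamma d}, \tag{3}$$

*then the output of every sketched solver satisfies*

$$\mathbb E\,\frac d{\|\hat x-x\|^2}\le\frac5\gamma\,e^{10\gamma N}.$$

*Proof of Theorem 1.* We may assume $\rho<1$, so that $k\ge100\kappa^{3/2}$. It follows that $21\sqrt k\le\ell\le10k/\sqrt\kappa\le k/20$. Set

$$d=\lceil k/2\rceil,\qquad n=d+\ell,\qquad\gamma=\ell/d,\qquad\sigma^2=(Q+13B^2n)/\ell.$$

Then $n\le k$ and $9/\sqrt\kappa\le\gamma\le20/\sqrt\kappa\le1/10$.

Draw $A\in\mathbb R^{(k+\ell)\times k}$ and $x_0\in\mathbb R^k$ with independent standard Gaussian entries. Let $b=Ax_0+\omega$ with independent $\omega\sim\mathcal N(0,\sigma^2I)$. Multiplying $(A,b)$ by $\sqrt\lambda/\sigma$ shows that we may take $\lambda=\sigma^2$. With this choice, $x^*=\mathbb E[x_0\mid A,b]$.

**An accurate solver estimates $x_0$.** With probability at least $1-2e^{-t^2/2}$, the singular values of $A$ lie between $\sqrt{k+\ell}-\sqrt k-t$ and $\sqrt{k+\ell}+\sqrt k+t$ [19]. Taking $t=3$, we obtain with probability at least $0.97$ that

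$$\frac{\ell}{3\sqrt k}\le\sigma_{\min}(A)\le\|A\|\le3\sqrt k. \tag{4}$$

On this event, $H$ has condition number at most $\kappa$. An $\eta$-optimal solution in either norm then satisfies $\|\hat x-x^*\|\le\eta\sqrt\kappa\|x^*\|$ in the Euclidean norm.

We also have $\mathbb E\|x^*\|^2\le k$. By the formula for the mean of an inverse Wishart matrix,

$$\mathbb E\|x^*-x_0\|^2=\sigma^2\,\mathbb E\operatorname{tr}H^{-1}\le\frac{\sigma^2k}{\ell-1}.$$

Apply Markov's inequality to both quantities. With probability at least $0.97\cdot\frac23-0.2>0.4$,

$$\|\hat x-x_0\|^2\le20\eta^2\kappa k+\frac{20\sigma^2k}{\ell-1}\le20\kappa k\Big(\eta^2+\frac Q{k^2}+\frac{B^2}k\Big)=\frac{k\rho}{5\sqrt\kappa}. \tag{5}$$

**Removing the free sketch.** After a rotation of the rows, $S_0A$ is a function of the first $\lfloor k/2\rfloor$ rows $A_1$ of $A$. Let $A_2$ consist of the other $n$ rows, and split $\omega$ accordingly. Let $[E\ E_\perp]$ be an orthogonal matrix, determined by $A_1$, whose first $d$ columns span $\ker A_1$.

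Condition on $A_1$, $\omega_1$, $E_\perp^Tx_0$ and $A_2E_\perp$. Then

$$A'=A_2E,\qquad x=E^Tx_0,\qquad b'=A'x+\omega_2$$

have the distribution in Lemma 1. The vector $b$ is a known function of $b'$, and $A$ is a known affine function of $A'$. The solver therefore acts as a sketched solver for $(A',b')$ with the same budgets, and (3) holds.

Since $\|E^T\hat x-x\|\le\|\hat x-x_0\|$, Lemma 1 and (5) give

$$\frac{\sqrt\kappa}\rho\le0.4\cdot\frac{5d\sqrt\kappa}{k\rho}\le\frac5\gamma e^{10\gamma N}\le\sqrt\kappa\,e^{200N/\sqrt\kappa}.$$

This is (2). ∎

We now count arithmetic operations. A *tabulated solver* stores, at no cost, a finite table of linear functionals of $A$. The table may contain $A$ and any number of sketches of any size. The functionals may depend on the solver's random bits, on $b$, and on the free sketch $S_0A$ of Theorem 1.

The solver accesses the table through dot products. It selects $t$ entries and $t$ coefficients, receives the resulting combination, and pays $t$ multiplications. The coefficients are arbitrary functions of the past. The positions that are read may depend on the initial information and on the outcomes of binary tests, such as stopping criteria. At most $B$ tests are allowed in any stretch of the run that contains at most $k^2/8$ multiplications.

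Let $M$ bound the number of multiplications and $Q$ the number of dot products. Fixed or random schedules have $B=1$. The inexact M-IHS variants with sketch sizes of order $k$ have $B=O(1)$.

**Corollary 1.** *A tabulated solver with the guarantee in Theorem 1 satisfies*

$$M\ge\Big\lfloor\frac{k^2}8\Big\rfloor\Big(\frac{\sqrt\kappa}{200}\log\frac1\rho-1\Big).$$

*In particular, suppose that $\kappa$ exceeds an absolute constant, $\eta\le1/\kappa$, $Q\le\eta^2k^2$ and $B^2\le\eta^2k$. Then*

$$M=\Omega\big(k^2\sqrt\kappa\log(1/\eta)\big).$$

*Proof.* Let $s=\lfloor k^2/8\rfloor$, and cut the run into rounds. A round opens with one dot product of any length. It continues with the longest run of further dot products whose total length is at most $s-1$.

The queries of the round lie in the span of the opening query and at most $s-1$ table entries. When the round opens, this span is determined up to the outcomes of at most $B$ tests. It therefore belongs to a known list of at most $2^B$ sketches.

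The later dot products of a round and the opening dot product of the next round have total length at least $s$. These groups are disjoint, so $N\le1+M/s$, and Theorem 1 applies. For the last claim, note that $\rho\le300\sqrt\eta$. ∎

The next corollary covers problems whose dimensions are larger than their statistical dimension. It also gives a trade-off between $M$ and $Q$.

**Corollary 2.** *Let $n\ge2k$ and $d\ge k$. Suppose that a solver is $\eta$-optimal with probability at least $2/3$, for every $b$ and every $A\in\mathbb R^{n\times d}$ with $\mathrm{sd}_\lambda(A)\le k$ and $\|A\|^2\le\kappa\lambda$. Define*

$$\mu=\min\Big\{\sqrt\kappa,\ \eta^{-2/3},\ (k^2/Q)^{1/3},\ (k/B^2)^{1/3}\Big\}.$$

*If $\mu$ exceeds an absolute constant, then a sketched solver with the access allowed in Theorem 1 has $N=\Omega(\mu)$. A tabulated solver has $M=\Omega(k^2\mu)$.*

*Proof.* Run the proof of Theorem 1 with $\kappa'=\mu^2/10^5$ in place of $\kappa$, and raise the query budget to $Q'=\lceil10^{-3}k^2/\kappa'^{3/2}\rceil$. Then $\rho\le0.3$ and $\lambda=\sigma^2\ge Q'/\ell\ge10^{-4}k/\kappa'$.

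Accuracy is used only on the event (4), where $\|A\|^2\le9k\le\kappa\lambda$. Pad the instance with zeros to size $n\times d$. The first $k$ coordinates of an $\eta$-optimal solution of the padded problem are $\eta$-optimal for the original one. This gives the bound on $N$, and the proof of Corollary 1 gives the bound on $M$. ∎

**Remark 1.** The condition on $Q$ is automatic when the dot products are long. Let $\kappa$ be large, $\eta\le\kappa^{-3/4}$ and $k\ge B^2\kappa^{3/2}$. Suppose that the solver only multiplies vectors by dense sketches with at least $\kappa^2$ rows and columns. If $M\le k^2\sqrt\kappa$, then $Q\le M/\kappa^2\le k^2\kappa^{-3/2}$, so $\mu=\sqrt\kappa$. Hence $M=\Omega(k^2\sqrt\kappa)$ in every case.

### 3.1 The posterior after adaptive queries

Until the end of Section 3.3, we work under the assumptions of Lemma 1 and fix the solver's random bits. Since $\gamma d=n-d\ge1$, we have $d\ge10$.

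For a subspace $\mathcal L\subseteq\mathbb R^{n\times d}$ with orthonormal basis $\Psi_1,\dots,\Psi_D$, define

$$Y_{\mathcal L}(h)=[\Psi_1h\ \cdots\ \Psi_Dh],\qquad\Lambda_{\mathcal L}=\sum_j\Psi_j\Psi_j^T,\qquad R_{\mathcal L}=\sum_j\Psi_j^T\Psi_j.$$

The matrices $YY^T$, $\Lambda$ and $R$ do not depend on the basis, and they are additive over orthogonal sums of subspaces. For the whole space they equal $\|h\|^2I_n$, $dI_n$ and $nI_d$. Consequently,

$$Y_{\mathcal L}(h)Y_{\mathcal L}(h)^T\preceq\|h\|^2I,\quad\Lambda_{\mathcal L}\preceq dI,\quad R_{\mathcal L}\preceq nI,\quad\operatorname{tr}\Lambda_{\mathcal L}=\operatorname{tr}R_{\mathcal L}=\dim\mathcal L. \tag{6}$$

Let $\mathcal T$ be the transcript, including $b$, at the start or end of a round. Let $\mathcal M$ be the span of its queries. The projection $\hat A$ of $A$ onto $\mathcal M$ is determined by $\mathcal T$. Write $A=\hat A+\sum_jg_j\Psi_j$ in an orthonormal basis of $\mathcal M^\perp$, and put

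$$Y=Y_{\mathcal M^\perp}(x),\qquad r=b-\hat Ax,\qquad\Sigma=\sigma^2I+YY^T,\qquad\xi=\Sigma^{-1}r.$$

Suppose first that $b$ were a Gaussian vector independent of $(A,x)$. Conditioning on the queries one at a time would show that, given $\mathcal T$, the vectors $x$ and $g$ are independent and standard Gaussian. The true law has density $\exp(-\|b-Ax\|^2/2\sigma^2)$ with respect to that law, up to a factor depending only on $b$. By Bayes' formula, the true density of $(x,g)$ given $\mathcal T$ is therefore proportional to

$$\exp\Big(-\frac{\|x\|^2}2-\frac{\|g\|^2}2-\frac{\|r-Yg\|^2}{2\sigma^2}\Big). \tag{7}$$

Integrating over $g$ shows that the density of $x$ given $\mathcal T$ is proportional to $e^{-V}$, where

$$V(x)=\tfrac12\|x\|^2+\tfrac12\log\det\Sigma+\tfrac12r^T\Sigma^{-1}r.$$

We measure the progress of the solver by

$$p=\mathbb E\operatorname{tr}\Sigma^{-1}\le n/\sigma^2.$$

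**Lemma 2.** *Let $\bar A=\mathbb E[A\mid x,\mathcal T]$. Then $\mathbb E\|\xi\|^2=p$ and $\mathbb E\|\bar A\|_F^2\le Q+n$. Moreover, at every $x$,*

$$\nabla^2V\preceq\big(1+\operatorname{tr}\Sigma^{-1}+\gamma\|\xi\|^2\big)I+\frac{1+\gamma}{\gamma\sigma^2}\,\bar A^T\bar A. \tag{8}$$

*Proof.* By (7), given $(x,\mathcal T)$, the pair $(g,\omega)$ is distributed as two independent Gaussian vectors conditioned on $Yg+\omega=r$.

Thus $\omega$ has conditional mean $\sigma^2\xi$ and covariance $\sigma^2I-\sigma^4\Sigma^{-1}$. The identity $\mathbb E\|\omega\|^2=n\sigma^2$ gives $\mathbb E\|\xi\|^2=p$.

Similarly, $g$ has conditional mean $Y^T\xi$ and covariance $I-Y^T\Sigma^{-1}Y$. This covariance has trace at least $nd-Q-n$. The identity $\mathbb E\|A\|_F^2=nd$ gives $\mathbb E\|\bar A\|_F^2\le Q+n$.

For (8), fix a unit vector $h$ and write $Y_h=Y_{\mathcal M^\perp}(h)$. The derivatives in the direction $h$ are

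$$\dot r=-\hat Ah,\qquad\dot\Sigma=Y_hY^T+YY_h^T,\qquad\ddot\Sigma=2Y_hY_h^T.$$

By (6), the second derivative of $\frac12\log\det\Sigma$ satisfies

$$\operatorname{tr}(\Sigma^{-1}Y_hY_h^T)-\tfrac12\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big)\le\operatorname{tr}\Sigma^{-1}.$$

The second derivative of $\frac12r^T\Sigma^{-1}r$ equals

$$\|\Sigma^{-1/2}(\dot r-\dot\Sigma\xi)\|^2-\|Y_h^T\xi\|^2.$$

Since $\bar Ah=\hat Ah+Y_hY^T\xi$, we have $\dot r-\dot\Sigma\xi=-(\bar Ah+YY_h^T\xi)$. Also, $\|\Sigma^{-1/2}Y\|\le1$. This second derivative is therefore at most

$$\Big(\frac{\|\bar Ah\|}\sigma+\|Y_h^T\xi\|\Big)^2-\|Y_h^T\xi\|^2\le\frac{1+\gamma}{\gamma\sigma^2}\|\bar Ah\|^2+\gamma\|\xi\|^2.$$

Adding the contribution of $\frac12\|x\|^2$ proves (8). ∎

Given $(A,b)$, the vector $x$ is Gaussian, and the negative gradient of its log-density is

$$U=x-A^T\omega/\sigma^2.$$

Let $F(x)$ be a smooth vector field whose parameters depend on $(A,b)$. If $F$ and its derivatives grow at most polynomially in $x$, integration by parts gives

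$$\mathbb E[F^TU\mid A,b]=\mathbb E[\operatorname{div}F\mid A,b]. \tag{9}$$

Differentiating the integral of (7) over $g$ also shows that $\nabla V=\mathbb E[U\mid x,\mathcal T]$.

**Lemma 3.** *Let $J$ be a function of $(A,b)$ with at most $2^B$ values, and let $U_J=\mathbb E[U\mid x,\mathcal T,J]$. Let $R$ be a function of $(\mathcal T,J)$ with $0\preceq R\preceq nI$ and $\operatorname{tr}R\le D$, where $D$ is a constant. Then*

$$\mathbb E[U_J^TRU_J]\le(1+\gamma)^2\big(D(1+p)+nd\big).$$

*Proof.* We first bound $u=U_J-\nabla V$. Condition on $(x,\mathcal T)$, and denote the conditional expectation by $\mathbb E'$. Let $z=A^T\omega-\mathbb E'[A^T\omega]$, so that $u=-\sigma^{-2}\mathbb E'[z\mid J]$.

By (7), the pair $(A,\omega/\sigma)$ is standard Gaussian on an affine subspace. For every unit vector $h$, the Gaussian Poincaré inequality gives

$$\mathbb E'(h^Tz)^2\le v:=\mathbb E'\big[\|\omega\|^2+\sigma^2\|A\|^2\big].$$

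A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)\|f\|_{L^2}$ for $q\ge2$ [20]. For each value $j$, choose a unit vector $h_j$ in the direction of $\mathbb E'[z\mid J=j]$. Taking $q=2B$ yields

$$\sigma^4\,\mathbb E'\|u\|^2\le\mathbb E'\max_j(h_j^Tz)^2\le\Big(\sum_j\mathbb E'|h_j^Tz|^{2B}\Big)^{1/B}\le8B^2v.$$

Since $\mathbb E\|A\|^2\le(\sqrt n+\sqrt d)^2+1\le5n$, it follows that

$$\mathbb E\|u\|^2\le48B^2n/\sigma^2. \tag{10}$$

Now let $X=\mathbb E[U_J^TRU_J]$, which is finite because $U$ is square-integrable. We have

$$X=\mathbb E[\nabla V^TRU]+\mathbb E[u^TRU_J].$$

Apply (9) with $F=R\nabla V$, whose divergence is $\operatorname{tr}(R\nabla^2V)$. The growth condition holds because $\Sigma\succeq\sigma^2I$. Lemma 2 gives

$$\mathbb E[\nabla V^TRU]\le(1+\gamma)\Big(D(1+p)+\frac{n(Q+n)}{\gamma\sigma^2}\Big).$$

Young's inequality and (10) give

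$$\mathbb E[u^TRU_J]\le\frac\gamma{1+\gamma}X+(1+\gamma)\frac{12B^2n^2}{\gamma\sigma^2}.$$

Adding these bounds, solving for $X$ and using (3) proves the claim. ∎

### 3.2 A Hardy inequality for subspaces of matrices

The next lemma shows that $Y_{\mathcal L}(x)$ cannot be too small when the subspace $\mathcal L$ is chosen with little knowledge of $x$. The coefficient of $Dp$ is close to one, which is what produces the factor $\sqrt\kappa$ in Theorem 1.

**Lemma 4.** *Let $J$ be as in Lemma 3, and let $\mathcal L$ be a subspace determined by $(\mathcal T,J)$ with $\dim\mathcal L\le D$. For $\tau>0$, put $G=\tau I+Y_{\mathcal L}(x)Y_{\mathcal L}(x)^T$. Then*

$$\mathbb E\operatorname{tr}(\Lambda_{\mathcal L}G^{-1}\Lambda_{\mathcal L})\le(1+\gamma)^2\big(D(1+p)+nd\big)+\frac{4nd}\tau.$$

*Proof.* In this proof, write $\Lambda=\Lambda_{\mathcal L}$, $Y=Y_{\mathcal L}(x)$, $Y_i=Y_{\mathcal L}(e_i)$, $Z=G^{-1}Y$ and $\phi=\operatorname{tr}(\Lambda G^{-1}\Lambda)$. The definitions give

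$$\sum_iY_iY_i^T=\Lambda,\qquad\sum_iY_i^TY_i=I,\qquad ZZ^T\preceq G^{-1}.$$

Consider the bounded vector field with components $F_i=\operatorname{tr}(Y_i^T\Lambda Z)$. Its divergence is

$$\operatorname{div}F=\phi-\operatorname{tr}\Big(\Lambda G^{-1}\sum_iY_i(Y^TG^{-1}Y)Y_i^T\Big)-\sum_i\operatorname{tr}\big(\Lambda(ZY_i^T)^2\big).$$

The sum inside the second term is positive semidefinite, and its trace is $\operatorname{tr}(Y^TG^{-1}Y)\le n$. Since $\|\Lambda G^{-1}\|\le d/\tau$, this term has absolute value at most $nd/\tau$. The third term has absolute value at most

$$d\sum_i\|ZY_i^T\|_F^2=d\|Z\|_F^2\le nd/\tau.$$

Hence $\operatorname{div}F\ge\phi-2nd/\tau$.

On the other hand, $\|\Lambda Z\|_F^2\le\phi$, and so

$$F^TU_J=\operatorname{tr}\big(Y_{\mathcal L}(U_J)^T\Lambda Z\big)\le\tfrac12U_J^TR_{\mathcal L}U_J+\tfrac12\phi.$$

The field $F$ depends only on $(x,\mathcal T,J)$, so (9) gives $\mathbb E\operatorname{div}F=\mathbb E[F^TU_J]$. Therefore

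$$\mathbb E\phi\le\mathbb E[U_J^TR_{\mathcal L}U_J]+4nd/\tau.$$

Lemma 3 and (6) complete the proof. ∎

### 3.3 The progress made in one round

*Proof of Lemma 1.* Let $\mathcal T,\mathcal M,p$ refer to the start of a round, and $\mathcal T',\mathcal M',\Sigma',p'$ to its end. Enlarge each sketch in the list to dimension exactly $s$. Let $J$ be the index of the first sketch $\mathcal E$ that contains all queries of the round. Then $J$ is determined by $\mathcal T'$, and

$$\mathcal M\subseteq\mathcal M'\subseteq\mathcal M+\mathcal E.$$

Split the space of matrices into the orthogonal subspaces

$$\mathcal L_1=(\mathcal M+\mathcal E)^\perp,\qquad\mathcal L_2=(\mathcal M+\mathcal E)\cap\mathcal M'^\perp,\qquad\mathcal L_3=\mathcal M'.$$

Their dimensions are at most $nd-s$, $s$ and $Q$. The subspace $\mathcal L_2$ is determined by $\mathcal T'$. The key point is that $\mathcal L_1$ is determined by the *old* transcript and $J$.

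Let $\tau=\sigma^2/3$ and $\Lambda_i=\Lambda_{\mathcal L_i}$. Define $G_1$ and $G_2$ from $\mathcal L_1$ and $\mathcal L_2$ as in Lemma 4, and put $G_3=\tau I$. Then

$$\Sigma'=G_1+G_2+G_3,\qquad dI=\Lambda_1+\Lambda_2+\Lambda_3.$$

The formula $v^TG^{-1}v=\max_y(2y^Tv-y^TGy)$ shows that $v^TG^{-1}v$ is subadditive in the pair $(v,G)$. Applying this to the columns of the matrices $\Lambda_i$ gives

$$d^2\operatorname{tr}\Sigma'^{-1}\le\sum_{i=1}^3\operatorname{tr}(\Lambda_iG_i^{-1}\Lambda_i).$$

Take expectations. Bound the first term by Lemma 4 for $(\mathcal T,J)$, and the second by Lemma 4 for $\mathcal T'$ with a constant index. By (6), the third term is at most $dQ/\tau$. With $\delta=s/(nd)\le1/2$ and $a=(1+\gamma)^3$, we obtain

$$p'\le a\big((1-\delta)p+\delta p'+3\big)+\frac{24n+3Q}{d\sigma^2}. \tag{11}$$

The last term is at most $3\gamma$ by (3). Since $a-1\le3.31\gamma$ and $1-a\delta\ge1/3$, solving for $p'$ gives $p'\le(1+10\gamma)p+13$. Hence

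$$p'+2/\gamma\le(1+10\gamma)(p+2/\gamma).$$

Before the first round, $\Sigma=(\sigma^2+\|x\|^2)I$, so $p\le n/(d-2)\le2$. After $N$ rounds, the value $p_N$ therefore satisfies

$$p_N+2/\gamma\le(2.2/\gamma)\,e^{10\gamma N}.$$

Apply Lemma 3 to the final transcript, with $R=nI$ and a constant index. This gives

$$\mathbb E\|\nabla V\|^2\le(1+\gamma)^2d\,(p_N+2)\le(2.7d/\gamma)\,e^{10\gamma N}.$$

The classical Hardy inequality in $\mathbb R^d$ states that

$$(d-2)^2\int\frac{f(x)^2}{\|x-\hat x\|^2}\,dx\le4\int\|\nabla f(x)\|^2dx.$$

Take $f^2$ to be the density of $x$ given the final transcript, and average over transcripts. We get $(d-2)^2\,\mathbb E\|x-\hat x\|^{-2}\le\mathbb E\|\nabla V\|^2$. Since $2.7d^2/(d-2)^2\le5$ for $d\ge10$, the lemma follows. ∎

### 3.4 Two-stage sketching attains the bound

For completeness, we give a guarantee for the two-stage scheme of [1, 5] with fixed iteration counts. The argument is of the kind used in [6, 7], and we do not claim it as new.

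**Theorem 2.** *Let $\mathrm{sd}_\lambda(A)\le k$ and $\|A\|^2\le\kappa\lambda$, where $k\ge1$ and $\kappa\ge2$. For $\eta\le1/2$, a tabulated solver with a fixed schedule is $\eta$-optimal in the $H$-norm with probability at least $2/3$, using*

$$M=O\Big(\big(nd+(kd+k^2\sqrt\kappa)\log\kappa\big)\log\tfrac1\eta\Big),\qquad Q=O\Big(\big(n+(d+k\sqrt\kappa)\log\kappa\big)\log\tfrac1\eta\Big).$$

*As a sketched solver, it has $s=O(k^2+n+d)$ and $N=O(\log\kappa\,\log(1/\eta))$.*

*Proof.* We use the following embedding result [21; 1, Lemma 1]. If $\mathrm{sd}_\lambda(X)\le10k$ and $S$ has $m=O(k)$ rows of independent $\mathcal N(0,1/m)$ entries, with a sufficiently large constant, then with probability at least $0.99$,

$$\tfrac12(X^TX+\lambda I)\preceq X^TS^TSX+\lambda I\preceq\tfrac32(X^TX+\lambda I).$$

Apply this to $A$, and put $A_1=SA$. The statistical dimension is concave in the Gram matrix, so $\mathbb E\,\mathrm{sd}_\lambda(A_1)\le k$. Thus $\mathrm{sd}_\lambda(A_1)\le10k$ with probability at least $0.9$. Apply the result again to $A_1^T$ with an independent matrix $W$, and put $A_2=A_1W^T$. Define

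$$H_1=A_1^TA_1+\lambda I,\qquad K=A_1A_1^T+\lambda I,\qquad K_1=A_2A_2^T+\lambda I.$$

With probability at least $2/3$, the matrices $H_1$ and $K_1$ are within the stated factors of $H$ and $K$. Their spectra then lie in $[\lambda,3\kappa\lambda]$ and $[\lambda,5\kappa\lambda]$.

A Chebyshev polynomial in $K_1$ of degree $O(\sqrt\kappa)$ approximates $K_1^{-1}$, and hence $K^{-1}$, within constant factors. With this preconditioner, $O(\log\kappa)$ Richardson steps apply a symmetric operator $Z$ satisfying $0\preceq K^{-1}-Z\preceq K^{-1}/(3\kappa)$.

Put $P=(I-A_1^TZA_1)/\lambda$. The Woodbury identity gives

$$0\preceq P-H_1^{-1}=\lambda^{-1}A_1^T(K^{-1}-Z)A_1\preceq\frac I{3\kappa\lambda}\preceq H_1^{-1}.$$

Thus $P$ is within constant factors of $H^{-1}$, and $O(\log(1/\eta))$ preconditioned Richardson steps solve (1). Counting the products with $A$, $A_1$, $A_2$ and their transposes gives $M$ and $Q$.

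For the last claim, open a round at each product with $A$, $A_1$ or their transposes. Its sketch is spanned by the queries of that product and the entries of $A_2$. ∎

## 4 Complexity Comparisons

Table 1 compares the bounds. We assume $B=O(1)$, $\kappa$ large, $\eta\le1/\kappa$, and $k$ at least a suitable polynomial in $1/\eta$. We write $L=\log(1/\eta)$.

**Table 1.** Numbers extracted and multiplications performed.

| Problem class | Solver | $Q$ | $M$ |
|---|---|---|---|
| Theorem 1 | Any tabulated solver | at most $\eta^2k^2$ | $\Omega(k^2\sqrt\kappa L)$ |
| Theorem 1 | Chebyshev iteration | $O(k\sqrt\kappa L)$ | $O(k^2\sqrt\kappa L)$ |
| Theorem 1 | Read $A$ and decompose it | $O(k^2)$ | $O(k^2)$, plus the decomposition |
| Corollary 2 | Any tabulated solver | at most $k^2\kappa^{-3/2}$ | $\Omega(k^2\sqrt\kappa)$ |
| Corollary 2, with $nd\le k^2\sqrt\kappa$ | Two-stage sketching | $O(k\sqrt\kappa L\log\kappa)$ | $O(k^2\sqrt\kappa L\log\kappa)$ |

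The first two rows match up to a constant. The last two match up to logarithmic factors, in the regime where the sub-problems dominate the cost. The third row shows that some restriction on $Q$ is necessary, because computation on extracted numbers is free in our model.

The bounds have three limitations.

- **Range of $Q$.** The full factor $\sqrt\kappa$ is proved for $Q\le k^2\kappa^{-3/2}$. Between this value and $k^2$, Corollary 2 gives only the factor $(k^2/Q)^{1/3}$. Since the upper bounds have $Q$ of order at least $k\sqrt\kappa$, tightness is established only for $\kappa$ up to about $\sqrt k$.
- **Single-row methods.** Stochastic methods that update with one row at a time extract a whole row at every step, so they exceed the budget $Q$. Their mini-batch versions are covered when the batches are large enough for Remark 1 to apply.
- **Nonlinear preprocessing.** The free preprocessing consists of linear sketches and arbitrary computation on $b$ and $S_0A$. Other nonlinear information about $A$ has to be obtained through queries.

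## 5 Conclusions

We determined the cost of avoiding matrix decompositions for high dimensional LS solvers that access the data through products with linear sketches. The term $k^2\sqrt\kappa$ in the cost of the inexact two-stage M-IHS is necessary within this class, whatever sketches and recurrences are used. The size of its doubly sketched matrix is also of the right order. When $n+d=O(k^2)$, sketches of dimension $O(k^2)$ allow polylogarithmically many rounds. At dimension $k^2/8$, a solver within our query budget needs $\Omega(\sqrt\kappa)$ rounds. It remains open whether the full bound persists when $Q$ is a small constant multiple of $k^2$.
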